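\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Extremum seeking with superexponential convergence to flat minima of known value at a fixed dither frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-order Lie brackets are known to steer an extremum seeking system exponentially to a neighborhood of a flat minimum. The neighborhood shrinks only as the dither frequency grows, and the derivatives of the cost must satisfy restrictive sign conditions. This paper removes both limitations when the minimal value is known. For any dimension, any $m\ge2$, and any prescribed period, we construct one memoryless control-affine system with finitely many smooth, non-sinusoidal dithers and with bounded vector fields that vanish at the minimal value. It converges locally and doubly exponentially to the exact minimizer of every sufficiently smooth cost that grows at least like the $m$-th power of the distance. Nonconvex costs with narrow curved valleys are included. The initial overshoot and the effect of measurement errors obey power-law bounds. With countably many dithers, a single periodic law covers all smooth minima of finite order, and hence all isolated real-analytic minima. The key step is to store a function of high-order derivatives in a small change of the measured cost and to amplify it by sliding along a level set. The constants are large, so these are existence results rather than tuning rules.
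\end{abstract}

\section{Introduction}
Let an unknown cost $J$ be measured along the trajectories of the control-affine system
\begin{equation}\label{sys}
 \dot x=\sum_{k=1}^{K} g_k\big(J(x)+\nu(t)\big)\,u_k^\varepsilon(t),\qquad x(t_0)=x^0,
\end{equation}
where $x\in\R^n$ is the state, $g_k:\R\to\R^n$ are design functions, $u_k^\varepsilon$ are $\varepsilon$-periodic dithers, and $\nu$ is a measurement error. The system is memoryless: it has no filters and no access to $x$. The extremum seeking (ES) problem is to choose $g_k$ and $u_k^\varepsilon$ so that $x(t)$ approaches a minimizer $x^*$ of $J$. Derivatives of $J$ enter the dynamics through the Lie brackets
$$
[X,Z]=\frac{\partial Z}{\partial x}X-\frac{\partial X}{\partial x}Z
$$
of the vector fields $g_k\circ J$.

For small $\varepsilon$, first-order brackets make \eqref{sys} follow a gradient flow \cite{Durr}, and this can be arranged with bounded update rates \cite{SK}. If the minimal value $J^*$ is known, vector fields vanishing at $J^*$ give convergence to $x^*$ itself, at an exponential rate for quadratic-like costs \cite{SD,GZE}. The rate estimates in these works concern costs comparable to a single power of $\|x-x^*\|$. Exact convergence without knowledge of $J^*$ has been obtained outside the class \eqref{sys}, with an adaptive frequency \cite{Sut} or with filters and time-varying gains \cite{YDK1,YDK2}. The exponential rate at constant frequency in \cite{YDK1} is for strongly convex costs.

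Longer brackets give access to higher derivatives \cite{Labar,PE}. Grushkovskaya and Eisa \cite{GE1} used them for flat minima. If $J-J^*$ behaves like $|x-x^*|^m$, then $\dot x=-J^{(m-1)}(x)$ can be exponentially stable, and a system of the form \eqref{sys} inherits this property in the practical sense as $\varepsilon\to0$. In several variables they assume the same degree in all directions and a sign condition on the derivatives $\partial^{m-1}J/\partial x_i^{m-1}$. Their later paper \cite{GE2} combines several orders under sign conditions of this kind, and \cite{NC} treats discrete time.

\textbf{Motivation \& contributions.} Among the problems left open in \cite{GE1} are exact convergence with vanishing amplitudes, bounded update rates, and general multi-variable minima. These problems interact. A typical degenerate minimum is steep in some directions and flat in others, so it lies in a curved valley whose width-to-length ratio tends to zero. As $x\to x^*$, averaging then calls for ever faster dithers. It is therefore not clear that any fixed system \eqref{sys} converges exponentially on such costs.

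We show that, when $J^*$ is known, the three requirements can be met together. The only other prior information is an upper bound $m$ on the order of the minimum. For any period $\varepsilon$, however long, Theorem~\ref{thm:main} provides one system \eqref{sys} such that, locally,
\begin{equation}\label{main}
\|x(t)-x^*\|\le\max\Big\{\|x^0-x^*\|^{Q^{(t-t_0)/\varepsilon-4}},\ \bar\nu^{\,Q^{-4}}\Big\}
\end{equation}
for every sufficiently smooth cost with $J-J^*\ge\alpha_1\|x-x^*\|^m$. Here $Q>1$ depends only on $n$ and $m$, and $\bar\nu$ is a small bound on $|\nu|$. Corollary~\ref{cor} is a semi-global version. Theorem~\ref{thm:all} removes the bound $m$ for $C^\infty$ costs by allowing countably many dithers. The main tool is Theorem~\ref{thm:move}, a fixed-frequency substitute for Lie bracket approximation. In it, accuracy is gained by reshaping the functions $g_k$, while the dithers stay the same.

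Several ingredients have precedents. Compositions of flows were used for ES in \cite{FBE}. Sliding modes were used for optimization in \cite{KU}, and switching functions periodic in the measured cost appear in \cite{DODA}. Computing a value, using it, and undoing the computation is a device from reversible and bounded-register computing \cite{Ben,BC}. Lemma~\ref{lem:any} uses Kolmogorov's shifted grids \cite{Kol} together with a median, as in \cite{LSYZ}. Minimizing Taylor polynomials to obtain superlinear convergence is the principle of tensor methods \cite{DN}. To our knowledge, what is new is that \eqref{sys} can carry out such a computation with no memory and a fixed number of dithers, and the stability results that follow.

\section{Preliminaries}
\subsection{Notations}
\noindent
$e_1,\dots,e_n$ -- the standard basis of $\R^n$;\\
$x_\perp=x-x_1e_1$ -- the \emph{horizontal part} of $x$;\\
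$B_\rho(x)$ -- the open ball of radius $\rho$ about $x$;\\
$\partial^\beta$ -- the partial derivative with multi-index $\beta$;\\
$\|g\|_{C^2}$ -- the largest of the supremum norms of $g,g',g''$;\\
$s_+=\max\{s,0\}$;\\
$y_j=\exp(-2^j)$ for $j\in\R$, so that $y_{j+1}=y_j^2$.

The value of the cost at a state is called its \emph{level}. Errors $\nu$ are measurable, and solutions are understood in the Carath\'eodory sense.

\subsection{Compositions of flows and Lie brackets}
A \emph{stroke} is a smooth compactly supported function $g:\R\to\R^n$. It acts on the state by solving $\dot x=g(J(x)+\nu(t))$ for one unit of time. We take $\nu=0$ unless errors are mentioned. A \emph{word} $W=(g_1,\dots,g_\ell)$ of length $\ell$ applies its strokes from left to right, and $W(x)$ is the resulting state. The word $W^{-1}=(-g_\ell,\dots,-g_1)$ undoes $W$.

Fix a smooth function $u$ that is positive on $(0,1)$, zero elsewhere, and has integral one. We use the $\varepsilon$-periodic dithers
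\begin{equation}\label{dith}
u_k^\varepsilon(t)=\frac K\varepsilon\,u\Big(\frac{Kt}{\varepsilon}-k+1\Big),\qquad 0\le t\le\varepsilon .
\end{equation}
Up to a change of time, system \eqref{sys} then executes $(g_1,\dots,g_K)$ once per period.

We will often use the following barrier property. An absolutely continuous function cannot cross a value upwards if its derivative is nonpositive almost everywhere while it is near that value. The same holds with the directions reversed.

The brackets behind the design of \cite{GE1} are of the form
\begin{equation}\label{ad}
{\rm ad}_{e_1}^{\beta_1}\cdots{\rm ad}_{e_n}^{\beta_n}(Je_1)=(\partial^\beta J)\,e_1,
\end{equation}
where ${\rm ad}_XZ=[X,Z]$. We use their finite-difference versions, under the following assumption with an integer $m\ge2$.

\begin{assumption}\label{ass}
$D\subseteq\R^n$ is open, and $J\in C^{r+1}(D;\R)$ with $r=26m^3$. There are a closed ball $B\subset D$ centered at $x^*$ and an $\alpha_1>0$ such that
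$$
J(x^*)=0,\qquad J(x)\ge\alpha_1\|x-x^*\|^m\quad\text{for }x\in B .
$$
\end{assumption}

\begin{remark}
The condition $J(x^*)=0$ means that the known minimal value has been subtracted from the measurement. The number $m$ is only an upper bound on the order of the minimum. No convexity is assumed, and the design uses neither $\alpha_1$ nor $B$. By smoothness, $J(x)\le\alpha_2\|x-x^*\|^2$ on $B$ for some $\alpha_2$.
\end{remark}

We write $S_j=\{x\in B:J(x)\le y_j\}$. For large $j$, a trajectory that starts in $S_j$ and keeps its level at most $y_j$ cannot leave $B$.

\subsection{Main idea of the construction}
We build a word that takes $S_j$ into $S_{j+1}$ and whose length does not depend on $j$. It does not follow the valley. It first \emph{lifts} the state along $e_1$ to a higher level $Y$, where the level set is a regular graph over the horizontal variables. There it \emph{corrects} $x_\perp$ to nearly $x_\perp^*$, using the Taylor polynomial of $J$. Finally, it \emph{drops} the state along $-e_1$.

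The correction is the difficult step. With small amplitudes and a fixed number of strokes, a bracket such as \eqref{ad} produces only a minute displacement. However, if the state starts on the known level $Y$, this displacement is visible in the measurement, as $J=Y+\delta A$ with a known small $\delta$. The level thus stores the number $A$. Now apply the stroke
$$
g(y)=\frac{y-Y}{\delta}\,e_2+\Lambda\sin\Big(\frac{y-Y}{\delta^2}\Big)e_1 ,
$$
suitably cut off. The second term confines the level to an interval of length $O(\delta^2)$, so the stored number survives. The first term then moves $x_2$ by approximately $A$, however small $\delta$ is.

Since $g_k(0)=0$, the minimizer stays at rest. By continuity, some states are therefore lifted only part of the way and carry a false stored number. We make every correction one-sided, so that a false number can shorten the intended move but cannot lengthen or reverse it.

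\section{Design of fixed-frequency extremum seeking system}
\subsection{Motion along functions of high-order derivatives}
In this subsection $n\ge2$ and $r\ge1$ are fixed, and $Y>0$ is a small parameter. All objects may depend on $Y$, and statements are made for all sufficiently small $Y$. Lengths of words and exponents of $Y$ never depend on $Y$. A quantity is \emph{moderate} if it is bounded by $Y^{-C}$, with $C$ independent of $Y$ and of the cost.

The cost ranges over the set $\mathcal F$ of functions $f\in C^{r+1}(B_{Y^2}(0))$ with
$$
f(0)=0,\quad \partial_1f\ge Y,\quad |\partial^\beta f|\le Y^{-1}\ \ (1\le|\beta|\le r+1).
$$
Put $p=\partial_1f(0)$ and $\xi(f)=(\partial^\beta f(0))_{1\le|\beta|\le r}$. The vector $\xi(f)$ lies in the cube $\Pi=[-Y^{-1},Y^{-1}]^N$, where $N=N(n,r)$. All strokes in this subsection are supported in $[-2Y^4,2Y^4]$. We fix a smooth cut-off $\zeta$ with this support and moderate $C^2$ norm, such that $0\le\zeta\le1$ and $\zeta(y)=1$ for $|y|\le\frac32Y^4$.

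A \emph{probe} is a family of words
$$
W_\delta=(a_1+\delta b_1,\dots,a_\ell+\delta b_\ell),\qquad\delta\in\R,
$$
with $\|a_k\|_{C^2}\le Y^3$ and moderate $\|b_k\|_{C^2}$, such that $W_0$ reduces to the empty word by repeatedly deleting zero strokes and adjacent pairs $(a,-a)$. In particular, $W_0$ is the identity on $B_{Y^2/2}(0)$. The \emph{reading} of the probe is
$$
\mathcal R_W(f)=\frac{d}{d\delta}f\big(W_\delta(0)\big)\Big|_{\delta=0}.
$$

Choose a moderate $M_0\ge1$ with $\|b_k\|_{C^2}\le M_0Y^3$ for all $k$. For $|M_0\delta|\le1$, the fields $(a_k+\delta b_k)(f(z))$ have $C^2$ norm $O(Y)$ as functions of $(M_0\delta,z)$. Hence the first and second derivatives of $W_\delta(z)$ in these variables are bounded in terms of $n$ and $\ell$. Since $W_0$ is the identity, Taylor's formula gives a moderate $M\ge M_0$ such that $|\mathcal R_W(f)|\le M$ and
\begin{align}
\|W_\delta(z)-z\|+\|DW_\delta(z)-I\|&\le M|\delta|,\label{p1}\\
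|f(W_\delta(z))-f(z)-\delta\mathcal R_W(f)|&\le M|\delta|(|\delta|+\|z\|)\label{p2}
\end{align}
for all $f\in\mathcal F$, $|\delta|\le1/M$, and $\|z\|<Y^2/2$.

We call $A:\mathcal F\to\R$ \emph{readable with length $\ell$} if, for every $q\ge3$, some probe of length $\ell$ satisfies
$$
\max_k\|a_k\|_{C^2}\le Y^q,\qquad \sup_{f\in\mathcal F}|\mathcal R_W(f)-A(f)|\le Y^q .
$$
Such a probe is said to have \emph{precision} $q$. The essential point is that $\ell$ does not depend on $q$. Readable functionals are moderate.

\begin{lemma}\label{lem:rules}
The following functionals are readable:
\begin{itemize}
\item[(a)] linear combinations of readable functionals with moderate coefficients;
\item[(b)] $\varphi(A)$, where $A$ is readable and $\varphi$ has moderate supremum norm and Lipschitz constant on an interval containing the range of $A$;
\item[(c)] $\partial^\beta f(0)$ for $1\le|\beta|\le r$.
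\end{itemize}
In (a) and (b) the length depends only on the lengths of the given functionals. In (c) it depends only on $r$.
\end{lemma}

\begin{proof}
Replacing $\delta$ by a multiple of $\delta$ multiplies the reading by the same factor. Readings add under concatenation, because each probe is the identity at $\delta=0$. This proves (a). The functional $p$ is the reading of the probe $(\delta\zeta e_1)$.

We next show that $p\,\varphi(A)$ is readable. Fix $q$. By extension, cut-off and mollification, choose a smooth $\tilde\varphi$ with moderate $C^2$ norm and support in a moderate interval, such that $|\tilde\varphi(A)-\varphi(A)|\le Y^{q+2}$. Take a probe $W$ for $A$, of precision at least $q+1$ and so high that $|\tilde\varphi(\mathcal R_W)-\tilde\varphi(A)|\le Y^{q+2}$. Let $\eta$ be a high power of $Y$, and form the family
$$
V_\delta=\big(W_\eta,\ \ \delta\,\tilde\varphi(\cdot/\eta)\,e_1,\ \ W_\eta^{-1}\big).
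$$
It is a probe of length $2\ell+1$, where $\ell$ is the length of $W$. By the chain rule,
$$
\mathcal R_V(f)=\tilde\varphi\Big(\frac{f(W_\eta(0))}{\eta}\Big)\,\nabla f(0)^\top DW_\eta(0)^{-1}e_1 .
$$
By \eqref{p1} and \eqref{p2}, this differs from $p\,\tilde\varphi(\mathcal R_W)$ by at most $\eta$ times a moderate quantity independent of $\eta$. Since $p\le Y^{-1}$, a sufficiently high power $\eta$ makes $V$ a probe of precision $q$ for $p\,\varphi(A)$.

Now let $\|w\|$ be bounded by a high power of $Y$, and consider the probe
$$
\big(\zeta(y)w,\ \ \delta\,y\,\zeta(y)e_1,\ \ -\zeta(y)w\big).
$$
Near the origin its outer strokes are translations, so its reading is $p\,f(w)$. The forward difference quotient for $\partial^\beta f(0)$ with step $\eta$ involves at most $2^r$ values of $f$ and has error $O(\eta/Y)$. Concatenating the corresponding probes, with $\eta$ a high power of $Y$, shows that $p\,\partial^\beta f(0)$ is readable with length $3\cdot2^r$.

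It remains to remove the factor $p$. Taking $A=p$ and $\varphi(s)=s^{-3}$ on $[Y,Y^{-1}]$ shows that $p^{-2}$ is readable. If $pG$ is readable, then so is
$$
G=\tfrac14\,p\,(pG+p^{-2})^2-\tfrac14\,p\,(pG-p^{-2})^2,
$$
by the rules already proved. This gives (b) and (c).
\end{proof}

\begin{lemma}\label{lem:any}
If $F:\Pi\to[0,1]$ has a moderate Lipschitz constant, then $F(\xi(f))$ is readable, with a length depending only on $n$ and $r$.
\end{lemma}

\begin{proof}
Let $\eta$ be a power of $Y$. For $k=0,\dots,2N$, call the open intervals
$$
\Big(\eta\big(i+\tfrac{k}{2N+1}\big),\ \eta\big(i+\tfrac{k+1}{2N+1}\big)\Big),\qquad i\in\mathbb Z,
$$
the $k$-gaps. Let $\psi_k$ be the continuous staircase that rises linearly from $i-1$ to $i$ on the $i$-th $k$-gap and is constant between $k$-gaps. Take a moderate integer $H$ with $H>2|\psi_k(s)|$ for all $k$ and all $|s|\le Y^{-1}$. Put
$$
I_k(\xi)=\sum_{l=1}^NH^{l-1}\psi_k(\xi_l).
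$$

Call $\xi\in\Pi$ \emph{$k$-regular} if none of its coordinates lies in a $k$-gap. For such $\xi$, the number $I_k(\xi)$ is an integer and determines all the integers $\psi_k(\xi_l)$. Hence two $k$-regular points with the same value of $I_k$ are within $\sqrt N\eta$ of each other.

Define $\Theta_k$ at each integer attained in this way as the value of $F$ at one corresponding $k$-regular point. Set $\Theta_k=0$ at the other integers, and interpolate linearly. Then $\Theta_k$ is $1$-Lipschitz, and
\begin{equation}\label{grid}
|\Theta_k(I_k(\xi))-F(\xi)|\le\sqrt N\,\eta\,{\rm Lip}\,F
\end{equation}
for all $k$-regular $\xi$.

Gaps with different $k$ are disjoint, so every $\xi\in\Pi$ is $k$-regular for at least $N+1$ values of $k$. Therefore the median of the $2N+1$ numbers $\Theta_k(I_k(\xi))$ obeys the bound \eqref{grid} on all of $\Pi$. The median is a fixed expression in maxima and minima, and $\max\{a,b\}=a+(b-a)_+$. By Lemma~\ref{lem:rules}, the median at $\xi=\xi(f)$ is readable with a length depending only on $n$ and $r$. Since $\eta$ can be any power of $Y$, the claim follows.
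\end{proof}

The next theorem converts a reading into a displacement of full size.

\begin{theorem}\label{thm:move}
There is an $\ell_0=\ell_0(n,r)$ with the following property. Let $w\in\{\pm e_2,\dots,\pm e_n\}$, let $F:\Pi\to[0,Y^5]$ have a moderate Lipschitz constant, and let $\tau=Y^q$ with $q\ge5$. Then there are an exponent $C$ and a word of length $\ell_0$, with strokes supported in $[-2Y^4,2Y^4]$ and satisfying $\|g\|\le3Y^3$, $\|g'\|\le Y^{-C}$, that acts as follows.

Let $f\in\mathcal F$ and $|\nu|\le Y^C$, and let the initial point be $se_1$ with $-3Y^4\le f(se_1)\le Y^4$. Then the trajectory stays in $B_{Y^2}(0)$, and its end point $z$ satisfies
$$
f(z)\le Y^4,\quad \|z_\perp-\lambda w\|\le\tau,\quad 0\le\lambda\le F(\xi(f))+\tau
$$
for some $\lambda$. If $f(se_1)\ge-Y^4$, then also
$$
f(z)\ge-Y^4,\qquad\lambda\ge F(\xi(f))-\tau .
$$
\end{theorem}

\begin{proof}
Write $F$ for $F(\xi(f))$, and call the case $f(se_1)\ge-Y^4$ \emph{captured}. By Lemma~\ref{lem:any}, choose a probe $W$ with $|\mathcal R_W-F|\le\tau/4$, and let $M$ be as in \eqref{p1}, \eqref{p2}. Let $\delta$ be a power of $Y$ with
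$$
(2M+11)\,\delta\le\tau/4 .
$$
We allow errors $|\nu|\le\delta^3$. Choose smooth functions $\kappa$ and $\varphi$ with bounded first derivatives, uniformly in $Y$, such that:
\begin{itemize}
\item $|\kappa|\le1$, and $\kappa(a)={\rm sgn}\,a$ for $|a|\ge1$;
\item $0\le\varphi\le Y^5$, and $|\varphi(a)-\min\{a_+,Y^5\}|\le\tau/2$ for all $a$.
\end{itemize}
The required word is $(g_{\rm res},W_\delta,g_{\rm amp})$, where
\begin{align*}
g_{\rm res}(y)&=-Y^3\zeta(y)\,\kappa(y/\delta^2)\,e_1,\\
g_{\rm amp}(y)&=\zeta(y)\big(\varphi(y/\delta)\,w+2Y^3\sin(y/\delta^2)\,e_1\big).
\end{align*}
The bounds on the strokes are immediate. Since $|s|\le3Y^3$, the whole trajectory is within $O(Y^3)$ of the origin. Denote its level by $y$.

\emph{Reset.} Under $g_{\rm res}$ the state stays on the $e_1$-axis. While $2\delta^2\le|y|\le Y^4$, the quantity $|y|$ decreases at a rate of at least $Y^4$. While $y\le-Y^4$, the level does not decrease. The stroke therefore ends at a point $s_1e_1$ with $f(s_1e_1)\le2\delta^2$. In the captured case, $|f(s_1e_1)|\le2\delta^2$.

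\emph{Probe.} First take $\nu=0$, and put $z^1=W_\delta(s_1e_1)$. If $|f(s_1e_1)|\le2\delta^2$, then $|s_1|\le\delta$, and \eqref{p2} gives
$$
|f(z^1)-\delta\mathcal R_W|\le(2M+2)\delta^2 .
$$
Otherwise $s_1<0$ and $f(s_1e_1)\le-Y|s_1|$. Since $M\delta\le Y$, estimate \eqref{p2} still gives
$$
f(z^1)\le\delta\mathcal R_W+M\delta^2 .
$$
The strokes of $W_\delta$, and their compositions with $f$, are $1$-Lipschitz. By Gr\"onwall's inequality, the error $\nu$ changes $z^1$ and $f(z^1)$ by $O(\delta^3/Y)$, hence by at most $\delta^2$. Together with \eqref{p1}, this shows that the horizontal displacement is at most $\tau$.

\emph{Amplification.} Under $g_{\rm amp}$, with $\tilde y=y+\nu$,
$$
\dot y=\zeta(\tilde y)\big(\varphi(\tilde y/\delta)\,w^\top\nabla f+2Y^3\sin(\tilde y/\delta^2)\,\partial_1f\big).
$$
The first term in the parentheses has modulus at most $Y^4$. If $\sin(y/\delta^2)\ge3/4$, then $\sin(\tilde y/\delta^2)\ge1/2$, so the second term is at least $Y^4$ and $\dot y\ge0$. Similarly, $\dot y\le0$ if $\sin(y/\delta^2)\le-3/4$. By the barrier property, $y$ changes by at most $2\pi\delta^2$. Thus, throughout this stroke,
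$$
\tilde y/\delta\le\mathcal R_W+(2M+11)\delta\le F+\tau/2 .
$$
In the captured case, also $\tilde y/\delta\ge F-\tau/2$ and $\zeta(\tilde y)=1$.

The horizontal displacement in this stroke is $\lambda w$, where
$$
\lambda=\int_0^1\zeta(\tilde y)\varphi(\tilde y/\delta)\,dt .
$$
The bounds on $\tilde y$ give the stated bounds on $\lambda$ and on $f(z)$.
\end{proof}

\subsection{Minima of bounded order}
We now combine the lift, the corrections and the drop.

\begin{lemma}\label{lem:stage}
For $n\ge1$ and $m\ge2$, there are an integer $c$ with $2^c\ge4m$ and words $\Phi_j$, $j=c,c+1,\dots$, of length $c$, with the following properties.
\begin{itemize}
\item[(a)] Each stroke $g$ of $\Phi_j$ is supported in $[4y_{j+c},y_{j-c}/4]$ and satisfies $\|g\|\le y_{j-c}$ and $\|g'\|\le1/y_{j+c}$.
\item[(b)] For every $J$ satisfying Assumption~\ref{ass}, there is a $j_*$ such that, for all $j\ge j_*$, the word $\Phi_j$ takes $S_j$ into $S_{j+1}$ under any error $|\nu|\le y_{j+c}$.
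\end{itemize}
\end{lemma}

\begin{proof}
Put
$$
Y=y_j^{1/(6m)},\qquad v=Y^{1/(2m)},\qquad\tau=Y^{13m}.
$$
Then $v^r=\tau^m$, and we must pass from level $Y^{6m}$ to level $Y^{12m}$.

\emph{Construction.} For $\xi\in\Pi$ and $\|z\|\le v$, define
\begin{align*}
P_\xi(z)&=\sum_{1\le|\beta|\le r}\xi_\beta z^\beta/\beta!,\\
\omega_\xi(z)&=\Big(\min_{\|z^1\|\le v}P_\xi(z^1)+\tau^m-P_\xi(z)\Big)_+,\\
E(\xi)&=\int_{\|z\|\le v}z\,\omega_\xi(z)\,dz\ \Big/\int_{\|z\|\le v}\omega_\xi(z)\,dz .
\end{align*}
The polynomial $P_\xi$ has a moderate Lipschitz constant on this ball. Hence $\omega_\xi\ge\tau^m/2$ near a minimizer of $P_\xi$, on a set whose volume is at least a power of $Y$. The reciprocal of the denominator is therefore moderate. Also, $\omega_\xi(z)$ is Lipschitz in $\xi$ with a constant depending only on $n$ and $r$. It follows that $E$ has a moderate Lipschitz constant.

The word $\Phi_j$ has three parts, in which $\chi_1,\chi_2$ are smooth cut-offs with values in $[0,1]$ and moderate derivatives.
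\begin{enumerate}
\item The lift $v\chi_1(y)e_1$, where $\chi_1$ equals $1$ on $[\tau^m,Y-Y^4/2]$ and is supported in $[\tau^m/2,Y]$.
\item For $w=e_2,-e_2,\dots,e_n,-e_n$ in turn, the word of Theorem~\ref{thm:move} for
$$
F_w(\xi)=\min\{(w^\top E(\xi))_+,Y^5\}
$$
and accuracy $\tau$, with each stroke $g(y)$ replaced by $g(y-Y)$. This part is empty if $n=1$.
\item The drop $-v\chi_2(y)e_1$, where $\chi_2$ equals $1$ on $[Y^{12m}/4,2Y]$ and is supported in $[Y^{12m}/8,3Y]$.
\end{enumerate}
The length does not depend on $Y$. All strokes are supported in $[\tau^m/2,3Y]$, are bounded by $v$, and have moderate derivatives.

We have $y_{j\pm c}=Y^{6m2^{\pm c}}$. For large $c=c(n,m)$, the construction is therefore defined for all $j\ge c$, and (a) holds. Moreover, $y_{j+c}$ is then smaller than $\tau^m$ and than the error allowed in Theorem~\ref{thm:move}. We append zero strokes to reach length $c$.

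\emph{Geometry of the level $Y$.} To prove (b), translate so that $x^*=0$. From here on, $O(\cdot)$ and $o(\cdot)$ refer to $Y\to0$. They may depend on $J$, but not on $x^0\in S_j$ or on $\nu$. The level never exceeds $4Y$, so the state stays in $B$ and has norm $O(Y^{1/m})=o(v)$. Also $\|x^0\|=O(Y^6)$.

Let $\phi(s)=J(se_1)$. Since $\phi(s)\ge\alpha_1|s|^m$, the first nonzero Taylor term of $\phi$ is $as^k$, with $a>0$ and $2\le k\le m$. Thus $\phi$ increases for small $s>0$ and takes the value $Y$ at a single small point $s_Y\ge\sqrt{Y/\alpha_2}$. Moreover,
$$
\phi'(s_Y)/Y\sim k/s_Y\to\infty .
$$
Since the second derivatives of $J$ are bounded, $\partial_1J\ge Y$ on $B_Y(s_Ye_1)$.

Suppose that $x\in B$ satisfies
\begin{equation}\label{zone}
\|x_\perp\|\le Y^5,\quad x_1\ge-Y^5,\quad|J(x)-Y|\le3Y^4 .
\end{equation}
Then $|\phi(x_1)-Y|\le4Y^4$, which forces $x_1>0$ and $|x_1-s_Y|\le4Y^3$. Hence $x=\bar x+se_1$ with $J(\bar x)=Y$ and $|s|\le3Y^3$, and the function $f(z)=J(\bar x+z)-Y$ belongs to $\mathcal F$.

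Let $\xi=\xi(f)$. Taylor's formula has error $O(v^{r+1})$ on $\|z\|\le v$, so
$$
|Y+P_\xi(z)-J(\bar x+z)|\le\tau^m\quad\text{for }\|z\|\le v .
$$
Taking $z=-\bar x$ gives $Y+\min P_\xi\le\tau^m$. Wherever $\omega_\xi(z)>0$, we thus have $J(\bar x+z)\le3\tau^m$, and so $\|\bar x+z\|=O(\tau)$. Averaging yields $E(\xi)=-\bar x+O(\tau)$. Consequently,
\begin{equation}\label{Fw}
F_w(\xi)=(-w^\top x)_++O(\tau).
\end{equation}

\emph{Lift.} During the lift, $x_\perp$ is constant, $x_1$ does not decrease, and $J\le Y+Y^4$. The speed equals $v$ while
$$
2\tau^m\le J\le Y-\tfrac34Y^4 .
$$
Put $\tau_1=(2/\alpha_1)^{1/m}\tau$, so that $J\ge2\tau^m$ when $\|x\|\ge\tau_1$. While $x_1<-\tau_1$, we have $\tau_1\le\|x\|\le\|x^0\|$, so the speed is $v$. Hence the lift ends with $x_1\ge-\tau_1$. There are two cases.

\emph{Case 1.} $\|x^0_\perp\|\ge\tau_1$. Then $J\ge2\tau^m$ throughout the lift. Since $\|x\|=o(v)$, the level reaches $Y-\frac34Y^4$ in less than unit time. Afterwards it does not decrease, because $\partial_1J>0$ at all points satisfying \eqref{zone}. The lift ends with $|J-Y|\le Y^4$.

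\emph{Case 2.} $\|x^0_\perp\|<\tau_1$. The lift may be incomplete, but $x_\perp$ is already $O(\tau)$.

\emph{Corrections.} If the lift ends with $J<Y-3Y^4$, we are in Case 2, and the corrections do not move the state.

Otherwise \eqref{zone} holds and $J\le Y+Y^4$. By Theorem~\ref{thm:move} and \eqref{Fw}, the correction in direction $w$ replaces $x_\perp$ by $x_\perp+\lambda w+O(\tau)$, where
$$
0\le\lambda\le(-w^\top x)_++O(\tau).
$$
So no horizontal coordinate grows in modulus by more than $O(\tau)$. The correction ends with $x_1>0$ and $J\le Y+Y^4$. The next correction therefore either does not move the state or satisfies the same estimates.

In Case 1, the inequality $|J-Y|\le Y^4$ holds after each correction, and $\lambda=(-w^\top x)_++O(\tau)$. The corrections in directions $e_i$ and $-e_i$ then leave $x_i=O(\tau)$. In both cases, the drop starts with
$$
\|x_\perp\|=O(\tau),\qquad x_1\ge-\tau_1,\qquad J\le Y+Y^4 .
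$$

\emph{Drop.} Now both $J(x)$ and $J(x)+\nu$ equal $\phi(x_1)+o(Y^{12m})$. If $x_1\le0$, then $J=o(Y^{12m})$ and the state does not move. If $x_1>0$, then $x_1$ does not increase, and it stays positive because the stroke vanishes near $x_1=0$. It decreases at speed $v$ while $\phi(x_1)\ge Y^{12m}/2$. Since $x_1=o(v)$, the drop ends with $\phi(x_1)\le Y^{12m}/2$. In either case, the final level is at most $Y^{12m}=y_{j+1}$.
\end{proof}

\begin{theorem}\label{thm:main}
For $n\ge1$ and $m\ge2$, there are integers $K,Q\ge2$ with the following property. Given any period $\varepsilon>0$ and any bound $u_{\max}>0$, take the dithers \eqref{dith}. Then there are functions $g_1,\dots,g_K$, vanishing outside $(0,1)$ and smooth on $(0,\infty)$, such that:
\begin{itemize}
\item[(a)] $\|g_k(y)\|\le y^{1/Q}$ and $\|g_k'(y)\|\le y^{-Q}$ for $y>0$, and the right-hand side of \eqref{sys} is bounded by $u_{\max}$;
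\item[(b)] for every $J$ satisfying Assumption~\ref{ass}, there is a $\Delta\in(0,1)$ such that, if $t_0\in\R$, $\|x^0-x^*\|\le\Delta$ and $|\nu(t)|\le\bar\nu\le\Delta$, then every solution of \eqref{sys} extends to all $t\ge t_0$ and satisfies \eqref{main}.
\end{itemize}
In particular, for $\nu=0$, the point $x^*$ is uniformly asymptotically stable, with a doubly exponential decay rate.
\end{theorem}

\begin{proof}
Take $c$ from Lemma~\ref{lem:stage}, and put $K=2c^2$ and $Q=4^c$. Let $g_{j,k}$ be the $k$-th stroke of $\Phi_j$. Fix $j_0\ge c$ and define
\begin{equation}\label{merge}
g_{lc+k}=\sum_{\substack{j\ge j_0\\ j\equiv l\ ({\rm mod}\ 2c)}}g_{j,k},\qquad0\le l<2c,\quad1\le k\le c .
\end{equation}
The summands have disjoint supports. Since $y_{j+c}=y_{j-c}^Q$, the two inequalities in (a) follow from Lemma~\ref{lem:stage}(a). The right-hand side of \eqref{sys} is at most $K\varepsilon^{-1}y_{j_0-c}\max u$, which is below $u_{\max}$ for large $j_0$.

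For $l\in\mathbb Z$, call the time interval $[l\varepsilon/(2c),(l+1)\varepsilon/(2c)]$ \emph{round} $l$. All congruences below are modulo $2c$. All level indices are assumed large, which is ensured by taking $\Delta$ small. We use two facts.

(F1) \emph{If $i\equiv l+c$ and $\bar\nu\le y_i/4$, the level $y_i$ is not crossed during round $l$.} Indeed, all strokes of this round vanish on $[y_i/4,4y_i]$.

(F2) \emph{If $j\equiv l$ and $\bar\nu\le y_{j+c}/4$, a solution that starts round $l$ in $S_j$ stays in $S_{j-c}$ and ends the round in $S_{j+1}$.} If it starts in $S_{j+c}$, it stays there by (F1). Otherwise its level remains in $[y_{j+c},y_{j-c}]$. There only $\Phi_j$ acts, and Lemma~\ref{lem:stage}(b) applies.

Let $x^0\in S_i$ and $\bar\nu\le y_{i+c}/4$, and put $\theta=(t-t_0)/\varepsilon$. By (F1), the solution stays in $S_{i-2c}$ until the next round begins. Choose $j\in(i-4c,i-2c]$ congruent to the number of that round, and count the rounds from there by $k=0,1,\dots$. By (F2), in the $k$-th of them the solution lies in $S_{j+k-c}$, and it ends in $S_{j+k+1}$. This holds as long as $\bar\nu\le y_{j+k+c}/4$.

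In the $k$-th round we have $k\ge2c\theta-2$. Since $c\ge2$,
$$
j+k-c\ge i+1+2c(\theta-3).
$$
Therefore
\begin{equation}\label{lev}
J(x(t))\le y_{i+1}^{\,Q^{\theta-3}} .
\end{equation}
This also holds in the initial incomplete round, where $2c\theta\le1$.

Suppose $\bar\nu=0$. Take the largest $i$ with $x^0\in S_i$, or let $i\to\infty$ if $x^0=x^*$. Then \eqref{lev} gives $J(x(t))\le J(x^0)^{Q^{\theta-3}}$ for all $t\ge t_0$.

Suppose $\bar\nu>0$. Let $i_1$ be the largest integer with $\bar\nu\le y_{i_1+c}/4$, and take the largest $i\le i_1$ with $x^0\in S_i$. Estimate \eqref{lev} holds until the end of the round with $j+k=i_1-1$. At that time the solution is in $S_{i_1}$, and at least one period has passed. We restart the argument with $i=i_1$ and repeat it indefinitely. By maximality of $i_1$, we have $y_{i_1+c+1}<4\bar\nu\le\sqrt{\bar\nu}$, so $y_{i_1+1}\le\bar\nu^{\,2^{-c-1}}$.

Since $2^{-c-1}Q\ge2m$, in both cases
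$$
J(x(t))\le\max\big\{J(x^0)^{Q^{\theta-3}},\ \bar\nu^{\,2mQ^{-4}}\big\}.
$$
Finally, choose $\Delta$ so small that
$$
(\alpha_2\Delta)^{Q^{-3}}\le\min\{1,\alpha_1\},\qquad\Delta^{mQ^{-4}}\le\alpha_1 .
$$
The bounds $\alpha_1\|x-x^*\|^m\le J(x)\le\alpha_2\|x-x^*\|^2$ then give
$$
\|x(t)-x^*\|^m\le\max\big\{\|x^0-x^*\|^{Q^{\theta-3}},\ \bar\nu^{\,mQ^{-4}}\big\}.
$$
Since $Q\ge m$, this implies \eqref{main}.
\end{proof}

\begin{remark}[about decay rate]
Let $\nu=0$, and let $\gamma>0$ be arbitrary. Since $Q\ge64$, we have $Q^{\theta-4}\ge1+\theta$ for $\theta\ge5$. If $\|x^0-x^*\|\le\min\{\Delta,e^{-\gamma\varepsilon}\}$, it follows that
$$
\|x(t)-x^*\|\le\|x^0-x^*\|e^{-\gamma(t-t_0)}\quad\text{for }t\ge t_0+5\varepsilon .
$$
During the first periods, the deviation is bounded by a power of the initial error. We do not claim a bound linear in that error.
\end{remark}

\begin{remark}[about the assumptions]
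Three features of Theorem~\ref{thm:main} are unavoidable for a continuous periodic law $\dot x=U(t,J(x))$.

First, some knowledge of $J^*$ is needed. If a solution converges to $x^*$, then periodicity forces $U(\cdot,J^*)\equiv0$. If this holds for an open interval of values $J^*$, then for each of them all states near $x^*$ are at rest. A small error in $J^*$ is a constant $\nu$ and is covered by \eqref{main}.

Second, the law cannot be Lipschitz at $y=0$. If $\|U(t,y)\|\le Cy^b$ with $b>1/m$, then $\|\dot x\|\le C\|x\|^{bm}$ for $J=\|x\|^m$, and the decay is at best polynomial.

Third, the residual error cannot be better than a power of $\bar\nu$. For the same cost, the constant error $\nu=-\bar\nu$ freezes every state with $\|x\|=\bar\nu^{1/m}$. We do not claim that the exponent in \eqref{main} is optimal.
\end{remark}

A standard gradient phase enlarges the region of attraction. Unlike the local law, this phase is tuned to the region, and the bound $u_{\max}$ is not retained.

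\begin{corollary}\label{cor}
Let $J$ satisfy Assumption~\ref{ass}, and let $\bar y>0$. Suppose that $\{x\in D:J(x)\le2\bar y\}$ is compact and contains no critical point other than $x^*$. Then, for any $\varepsilon>0$, there is a system \eqref{sys} with $K+2n$ terms and smooth dithers such that, for $\nu=0$ and $J(x(0))\le\bar y$,
$$
J(x(t))\le\exp\big(-Q^{t/\varepsilon-1}\big)\quad\text{for }t\ge\varepsilon .
$$
\end{corollary}

\begin{proof}
The point $x^*$ is the only minimizer on the compact set, so small sublevel sets lie in $B$. In \eqref{merge}, let $j_0$ be a multiple of $2c$, so large that $y_{j_0-c}<\bar y$, $\{J\le y_{j_0-c}\}\subset B$, and (F2) holds for all $j\ge j_0$. Let $\chi$ be smooth, equal to $1$ on $[y_{j_0}/2,\bar y]$, and supported in $(y_{j_0}/4,2\bar y)$. We have
$$
[\chi(J)e_i,-J\chi(J)e_i]=-\chi(J)^2(\partial_iJ)\,e_i .
$$
Hence the words $(h\chi e_i,-hy\chi e_i,-h\chi e_i,hy\chi e_i)$, $i=1,\dots,n$, compose to the map
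$$
x\mapsto x-h^2\chi(J(x))^2\nabla J(x)+O(h^3).
$$
For small $h>0$, this map lowers $J$ by at least a fixed amount on $\{y_{j_0}/2\le J\le\bar y\}$, and it takes $\{J\le y_{j_0}/2\}$ into $S_{j_0}$. Finitely many repetitions thus take $\{J\le\bar y\}$ into $S_{j_0}$.

Execute these repetitions in the first half of each period, using the $2n$ fields above, and execute \eqref{merge} in the second half. By (F2), $x(\varepsilon)\in S_{j_0+2c}$, where $\chi$ vanishes. By induction, $J(x(t))\le y_{j_0+2cl-c}\le\exp(-Q^l)$ on $[l\varepsilon,(l+1)\varepsilon]$ for every $l\ge1$.
\end{proof}

\subsection{Minima of unknown order}
The number of dithers in Theorem~\ref{thm:main} depends on $m$. We now allow countably many dithers, only finitely many of which are active at each level. The time derivatives of the resulting law still vanish at the minimum.

\begin{theorem}\label{thm:all}
For $n\ge1$ and $\varepsilon>0$, there is a continuous function $U(t,y)$, $\varepsilon$-periodic in $t$ and smooth for $y>0$, such that
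$$
\lim_{y\to0}\ \sup_t\|\partial_t^kU(t,y)\|=0\quad\text{for every }k\ge0,
$$
and the following holds. Let $J\in C^\infty(D;\R)$ satisfy Assumption~\ref{ass} for some $m$. Then $x^*$ is uniformly asymptotically stable for $\dot x=U(t,J(x))$. For all $x^0\ne x^*$ close enough to $x^*$ and all $t\ge t_0$,
$$
\ln\ln\frac1{J(x(t))}\ \ge\ 4^{(t-t_0)/\varepsilon-4}\,\ln\ln\frac1{J(x^0)} .
$$
\end{theorem}

\begin{proof}
Write $\Phi^m_j$ and $c_m$ for the words and the constant of Lemma~\ref{lem:stage}. Let $\Phi^m[a,b]$ be the concatenation of $\Phi^m_a,\dots,\Phi^m_{b-1}$. Put $\sigma_1=0$ and $\sigma_m=c_2+\dots+c_m$.

We first try several orders in a way that makes the wrong attempts harmless. For $j\ge10\sigma_2$, let $k=k(j)$ be the largest integer with $10\sigma_k\le j$. Let $\Xi_j$ be the concatenation of the factors
$$
\Phi^m[\,j-\sigma_{m-1},\ j+1+\sigma_k-\sigma_m\,],\qquad m=2,\dots,k .
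$$
The factor with index $m$ is supported in the interval $(y_{j+1+\sigma_k-\sigma_{m-1}},\,y_{j-\sigma_m})$.

Let $J$ satisfy Assumption~\ref{ass} with a given $m$, and let $j$ be large. Then $k\ge m$ and $j-\sigma_{m-1}\ge j_*$. The factors before the one with index $m$ leave $S_{j-\sigma_{m-1}}$ invariant, because of their supports. The factor with index $m$ takes this set into $S_{j+1+\sigma_k-\sigma_m}$. All later factors vanish there. Hence $\Xi_j(S_j)\subseteq S_{j+1}$.

For $2^i\ge10\sigma_2$, let $\Gamma_i$ be the concatenation of the words $\Xi_j$ with $2^i\le j<2^{i+1}$. For large $i$, it takes $S_{2^i}$ into $S_{2^{i+1}}$. The length of $\Xi_j$ is at most $\sigma_k^2$, so the length of $\Gamma_i$ is at most $8^i$. The strokes of $\Gamma_i$ are bounded by $y_{0.9\cdot2^i}$ and supported in $(y_{2.2\cdot2^i},y_{0.9\cdot2^i})$. These intervals are disjoint for indices of equal parity.

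Define $U$ to execute all $\Gamma_i$ with even $i$ in the first half of each period, and all those with odd $i$ in the second half. For each $i$, use equal subintervals and rescaled copies of $u$, as in \eqref{dith}. On the support of $\Gamma_i$, the $k$-th time derivative of $U$ is $O(8^{i(k+1)}y_{0.9\cdot2^i})$. This tends to zero as $i\to\infty$.

Let $i$ be the largest integer with $x^0\in S_{2^i}$. Until the current half-period ends, the state is at rest or in the support of one $\Gamma_{i'}$ with $i'\ge i-1$. So it stays in $S_{2^{i-2}}$. The next half-period has the parity of $i-2$ or of $i-3$. From then on, as in (F2), each half-period raises the index by one.

In the $l$-th complete half-period, $l=0,1,\dots$, the state therefore lies in $S_{2^{i+l-4}}$. That is,
$$
\log_2\ln\frac1{J(x(t))}\ge2^{i+l-4}.
$$
Here $l\ge2(t-t_0)/\varepsilon-2$, while $\log_2\ln(1/J(x^0))<2^{i+1}$. These inequalities give the stated estimate, and uniform asymptotic stability follows from it.
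\end{proof}

\section{Examples}
\subsection{Multi-variable cost functions}
Consider the curved valley
$$
J(x)=(x_2-x_1^2)^2+(x_3-x_1^3)^2+x_1^8 .
$$
Since $J(0,s,0)=s^2$ and $J(s,s^2,s^3)=s^8$, the two-sided growth condition of \cite{GE1} fails for every exponent. Moreover,
$$
\sum_{i=1}^3x_i\,\partial_i^3J(x)=24x_1^2-12x_1x_3+O(\|x\|^4)
$$
changes sign near the origin, so the third-order sign condition of \cite{GE2} fails as well. Rescaling the measurement cannot make this cost quadratic-like, because its sublevel sets have length of order $y^{1/8}$ and width of order $y^{1/2}$.

On the other hand, near the origin,
$$
\|x\|\le2|x_1|+|x_2-x_1^2|+|x_3-x_1^3|\le4J(x)^{1/8}.
$$
So Theorem~\ref{thm:main} applies with $m=8$. The same system works after any smooth change of coordinates in $J$. It also works for every smooth minimum in $\R^3$ with value zero and positive definite Hessian.

\subsection{Real-analytic cost functions}
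Let a real-analytic function have an isolated local minimum with value zero. By the {\L}ojasiewicz inequality \cite{BM}, it satisfies $J(x)\ge\alpha_1\|x-x^*\|^m$ near $x^*$ for some $m$ and $\alpha_1>0$. The single law of Theorem~\ref{thm:all} therefore covers all such minima in a given dimension.

\subsection{Limitations}
We have not optimized the constants. The numbers $r$, $K$ and $Q$ are large, and the radius $\Delta$ is small. The functions $g_k$ oscillate rapidly in $y$, so the acceleration $\ddot x$ may be large even though the dithers are fixed. The dithers have disjoint supports, and the proofs do not cover finite sums of sinusoids. No numerical simulations are reported.

\section{Conclusions \& Future Work}
When the minimal value is known, flatness does not force a memoryless ES system to converge slowly, to keep oscillating, or to use high dither frequencies. Given a bound on the order, one system of the form \eqref{sys}, with any period and any bound on the update rate, converges locally and doubly exponentially on every sufficiently smooth cost obeying that bound. High-order brackets of very small amplitude supply the derivative information, and sliding along a level set supplies the motion.

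Several questions remain open. One is whether finitely many sinusoids can replace the dithers \eqref{dith}. Another is whether a number of smooth dithers independent of $m$ suffices. It is also open whether the initial overshoot can be made linear in the initial error. For applications, the next step is to find short words for the most common degeneracies, such as a single quartic direction.

\begin{thebibliography}{99}
\bibitem{Durr} H.-B. D\"urr, M. S. Stankovi\'c, C. Ebenbauer, and K. H. Johansson, ``Lie bracket approximation of extremum seeking systems,'' \emph{Automatica}, vol. 49, pp. 1538--1552, 2013.
\bibitem{SK} A. Scheinker and M. Krsti\'c, ``Extremum seeking with bounded update rates,'' \emph{Systems \& Control Letters}, vol. 63, pp. 25--31, 2014.
\bibitem{SD} R. Suttner and S. Dashkovskiy, ``Exponential stability for extremum seeking control systems,'' \emph{IFAC-PapersOnLine}, vol. 50, no. 1, 2017.
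\bibitem{GZE} V. Grushkovskaya, A. Zuyev, and C. Ebenbauer, ``On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties,'' \emph{Automatica}, vol. 94, pp. 151--160, 2018.
\bibitem{Sut} R. Suttner, ``Extremum seeking control with an adaptive dither signal,'' \emph{Automatica}, vol. 101, pp. 214--222, 2019.
\bibitem{YDK1} C. T. Yilmaz, M. Diagne, and M. Krsti\'c, ``Exponential and prescribed-time extremum seeking with unbiased convergence,'' arXiv:2401.00300.
\bibitem{YDK2} C. T. Yilmaz, M. Diagne, and M. Krsti\'c, ``Asymptotic, exponential, and prescribed-time unbiasing in seeking of time-varying extrema,'' arXiv:2403.16294.
\bibitem{Labar} C. Labar, E. Garone, M. Kinnaert, and C. Ebenbauer, ``Newton-based extremum seeking: A second-order Lie bracket approximation approach,'' \emph{Automatica}, vol. 105, pp. 356--367, 2019.
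\bibitem{PE} S. Pokhrel and S. A. Eisa, ``Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking,'' arXiv:2310.07092.
\bibitem{GE1} V. Grushkovskaya and S. A. Eisa, ``Extremum seeking with exponential convergence via high-order Lie bracket approximations,'' arXiv:2605.23029.
\bibitem{GE2} V. Grushkovskaya and S. A. Eisa, ``Combining exponential and polynomial convergence rates for accelerated extremum seeking: A high-order Lie bracket approach,'' arXiv:2610.27239.
\bibitem{NC} ``A non-commutative map approach to zeroth-order optimization with exponential convergence for higher-order nonquadratic objectives,'' arXiv:2612.44027.
\bibitem{FBE} J. Feiling, M.-A. Belabbas, and C. Ebenbauer, ``Gradient approximation and multivariable derivative-free optimization based on noncommutative maps,'' \emph{IEEE Trans. Automat. Control}, vol. 67, no. 12, 2022.
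\bibitem{KU} S. K. Korovin and V. I. Utkin, ``Using sliding modes in static optimization and nonlinear programming,'' \emph{Automatica}, vol. 10, pp. 525--532, 1974.
\bibitem{DODA} S. Drakunov, \"U. \"Ozg\"uner, P. Dix, and B. Ashrafi, ``ABS control using optimum search via sliding modes,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 3, pp. 79--85, 1995.
\bibitem{Ben} C. H. Bennett, ``Logical reversibility of computation,'' \emph{IBM J. Res. Develop.}, vol. 17, pp. 525--532, 1973.
\bibitem{BC} M. Ben-Or and R. Cleve, ``Computing algebraic formulas using a constant number of registers,'' \emph{SIAM J. Comput.}, vol. 21, pp. 54--58, 1992.
\bibitem{Kol} A. N. Kolmogorov, ``On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 114, pp. 953--956, 1957.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, and S. Zhang, ``Deep network approximation for smooth functions,'' \emph{SIAM J. Math. Anal.}, vol. 53, pp. 5465--5506, 2021.
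\bibitem{DN} N. Doikov and Yu. Nesterov, ``Local convergence of tensor methods,'' \emph{Math. Program.}, vol. 193, pp. 315--336, 2022.
\bibitem{BM} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, pp. 5--42, 1988.
\end{thebibliography}
\end{document}
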